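\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathsf d}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title[Kinetic limit for controlled stochastic lattice dynamics]{A short proof of the kinetic limit for stochastic lattice dynamics with a controlled transition kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Hannani, Phung, Tran and Tr\'elat derived a linear Boltzmann equation for a harmonic chain with a weak, finite-range, controlled exchange of momenta. We give a short proof of their theorem. We assume only that the initial states have energy $O(\eps^{-1})$, have a limiting Wigner measure and, without pinning, do not concentrate at wave number zero. The proof approximates each spatial Fourier mode of the Wigner distribution, to order $\eps$ in $L^1$, by the exponential of a bounded operator. The limit is then taken at time zero, and no compactness argument is needed.
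\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Energy transport in anharmonic chains such as the Fermi--Pasta--Ulam chain is hard to analyse rigorously. A tractable substitute is a harmonic chain whose particles exchange momenta at random, conserving energy and momentum. Basile, Olla and Spohn \cite{BOS} considered nearest-neighbour exchanges of strength $\eps$. They showed that, on space and time scales $\eps^{-1}$, the Wigner distribution of the chain obeys
\begin{equation}\label{intro}
\partial_tW+\frac{\omega'(k)}{2\pi}\,\partial_xW=\int_\T\mathcal K(k,k')\big(W(x,k',t)-W(x,k,t)\big)\,dk',
\end{equation}
where $\omega$ is the dispersion relation. Hannani, Phung, Tran and Tr\'elat \cite{HPTT} introduced exchanges of arbitrary range $N$, whose weights act as controls on the transition kernel $\mathcal K$. Their main result, \cite[Theorem 4]{HPTT}, is the derivation of \eqref{intro} for these chains.

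The proofs in \cite{BOS,HPTT} share one plan. The kernel is computed coefficient by coefficient on the lattice. The spatially homogeneous equation is derived, and is used to show that energy does not accumulate at $k=0$, where $\omega'$ may jump. The computation is then repeated for the Wigner distribution, the transport term is estimated on three regions of Fourier space, and a limit is extracted by compactness. Saito, Sasada and Suda \cite{SSS} also use compactness, for a chain in a magnetic field, and prove positivity and uniqueness of the limit separately. Komorowski and Olla \cite{KO} treat a chain with a thermostat by a Duhamel expansion, under a pointwise bound on the initial data that forces the limit to lie in $L^2$.

We give a proof of \cite[Theorem 4]{HPTT} in three steps.
\begin{enumerate}
\item Parseval's identity gives the kernel, for every $N$, as a sum of two squares. The case analysis and the cancellation identities of \cite[Sections 5.1 and 6.1]{HPTT} are not needed.
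\item We fix the frequency $\xi$ dual to $x$, and we do \emph{not} replace the difference quotient of $\omega$ by $\xi\omega'$. The mode $\xi$ of the Wigner distribution is then given, up to $O(\eps)$ in $L^1(\T)$, by the exponential of a bounded operator. This uses only the bound on the initial energy.
\item We move this exponential to the test function. Only the initial state remains, and the hypotheses apply to it directly.
\end{enumerate}
Thus we need no homogeneous equation, no estimate near $k=0$ at positive times, no bound on $\omega''$ and no compactness. We also obtain uniqueness and convergence without extracting subsequences. The conditions $(\mu1)$, $(\mu2)$ of \cite{HPTT} on the initial moments and the condition $(M2)$ on the controls can be dropped.

Several ingredients are borrowed. For $N=1$, the Fourier form of the noise and the sum of two squares appear in Komorowski, Olla and Ryzhik \cite{KOR}. Fourier--Wigner functions are used as in \cite{JKO,KO}. The idea of removing the correlations $\E[\phi\phi]$ through their fast phase, after dividing the kernel by $\omega$, is from \cite{BOS}, as is the jump process that solves \eqref{intro}. We implement that idea with a first-order corrector, a classical device of averaging theory (see, e.g., \cite{Kurtz}). Our contribution is the closed formula for general $N$ and the replacement of the weak-convergence scheme by steps (2) and (3).

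The argument also applies on $\Z^\dd$, in particular to both multi-dimensional generators of \cite{HPTT}. The collision operators that we obtain there differ in some details from those stated in \cite{HPTT}; see Appendix \ref{app}.

\section{The Setting}

\subsection{Preliminaries}
Let $\T=[-\frac12,\frac12]$ with its endpoints identified, and $\hat f(k)=\sum_ne^{-2\pi ikn}f_n$. A star denotes complex conjugation, and $0<\eps\le1$. Particle $n\in\Z$ has displacement $\beta_n$ and momentum $\alpha_n$. Throughout, the coupling $\sigma:\Z\to\R$ satisfies:
\begin{itemize}
\item[$(\sigma)$] $\sigma$ is even and decays exponentially. Either $\hat\sigma>0$ on $\T$ (pinning), or $\hat\sigma>0$ on $\T\setminus\{0\}$ and $\hat\sigma(0)=0<\hat\sigma''(0)$ (no pinning).
\end{itemize}
Put $\omega=\sqrt{\hat\sigma}$ and $\T_*=\{\omega>0\}$. In both cases $\omega(k)\ge c|k|$ and $|\hat\sigma'(k)|\le C|k|$. Hence $\omega'=\hat\sigma'/(2\omega)$ is bounded and continuous on $\T_*$, and $\omega$ is Lipschitz. We set $\omega'(0)=0$.

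The state of the chain is the wave function $\phi\in\ell^2(\Z;\C)$, given by $\hat\phi=(\omega\hat\beta+i\hat\alpha)/\sqrt2$. Its Wigner distribution acts on $S$ in the Schwartz space $\mathscr S(\R\times\T)$ by
\[
\langle S,W^\eps(t)\rangle=\frac\eps2\sum_{n,n'}\E\big[\phi_n(t/\eps)\phi_{n'}^*(t/\eps)\big]\int_\T e^{2\pi ik(n'-n)}S^*\Big(\frac{\eps(n+n')}2,k\Big)dk.
\]
With $\hat S(\xi,k)=\int e^{-2\pi i\xi x}S(x,k)\,dx$, this equals $\int_\R\int_\T\hat S^*w^\eps\,dk\,d\xi$, where
\begin{equation}\label{w}
w^\eps(t,\xi,k)=\frac\eps2\,\E\Big[\hat\phi\Big(k+\frac{\eps\xi}2,\frac t\eps\Big)\,\hat\phi\Big(k-\frac{\eps\xi}2,\frac t\eps\Big)^*\Big].
\end{equation}
For a measure $\mu$ we write $\langle S,\mu\rangle=\int S^*d\mu$.

The initial state is random, depends on $\eps$, and is independent of the noise. We use the following hypotheses, which are $(\mu3)$, $(\mu4)$ and (W1) in \cite{HPTT}.
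\begin{enumerate}[label=(H\arabic*)]
\item\label{H1} $\sup_\eps\frac\eps2\,\E\|\phi(0)\|_{\ell^2}^2<\infty$.
\item\label{H2} If there is no pinning,
$\displaystyle\lim_{\rho\to0}\limsup_{\eps\to0}\frac\eps2\int_{|k|<\rho}\E|\hat\phi(k,0)|^2dk=0$.
\item\label{H3} There is a non-negative measure $\mu_0$ such that $\langle S,W^\eps(0)\rangle\to\langle S,\mu_0\rangle$ for all $S\in\mathscr S$.
\end{enumerate}
If \ref{H3} holds only along a sequence $\eps\to0$, all limits below are taken along that sequence.

\subsection{Control setting in the 1-dimensional case}
A \emph{control} is an odd function $M:\Z\to\R$ supported in $[-N,N]$. The vector fields of \cite{HPTT} are
\[
\lambda_n=\sum_dM(d)\Big((\alpha_n-\alpha_{n+d})\frac{\partial}{\partial\alpha_{n-d}}+\alpha_{n+d}\frac\partial{\partial\alpha_n}\Big)=(A_n\alpha)\cdot\nabla_\alpha .
\]
Here $A_n$ is the translate by $n$ of a matrix $A$:
\begin{equation}\label{A}
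(A_n)_{n+j,n+l}=A_{j,l}=M(j)\delta_{j+l}-M(j)\delta_l+\delta_jM(l),
\end{equation}
with $\delta$ the Kronecker symbol. The matrix $A$ is antisymmetric and its rows sum to zero. Adding $\eps\sum_n\lambda_n^2$ to the Hamiltonian generator gives the system
\begin{equation}\label{system}
d\beta=\alpha\,dt,\qquad
d\alpha=-\sigma\star\beta\,dt+\eps\sum_nA_n^2\alpha\,dt+\sqrt{2\eps}\sum_nA_n\alpha\,dY_n,
\end{equation}
where the $Y_n$ are independent Wiener processes. Define
\begin{equation}\label{r}
m(k)=\sum_dM(d)\sin(2\pi dk),\qquad r(k,k')=m(k)+m(k')-m(k+k').
\end{equation}
The controlled kernel, the total rate and the collision operator are
\begin{gather}
\hat K(k,k')=\tfrac14\big(r(k,k')^2+r(k,-k')^2\big),\qquad R(k)=\int_\T r(k,k')^2dk',\label{K}\\
\begin{split}
Lf(k)&=2\int_\T\hat K(k,k')\big(f(k')-f(k)\big)dk'\\
&=\frac12\int_\T r(k,k')^2\big(f(k')+f(-k')\big)dk'-R(k)f(k).
\end{split}\label{L}
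\end{gather}
Remark \ref{compare} checks that these are the system and the kernel of \cite{HPTT}.

\subsection{Control setting in the multi-dimensional case}\label{multi}
Let $n\in\Z^\dd$ and $\alpha_n,\beta_n\in\R^\dd$. In $(\sigma)$, the condition $\hat\sigma''(0)>0$ now means that the Hessian is positive definite. The prefactor $\eps/2$ in \eqref{w}, \ref{H1} and \ref{H2} becomes $(\eps/2)^\dd$, and a star denotes the conjugate transpose. Thus $w^\eps$ and $S$ are matrices, and $\langle S,\mu\rangle=\int\tr(S^*d\mu)$. In \ref{H3}, $\mu_0$ is a finite matrix-valued measure.

A control is now a finite family of real antisymmetric operators $A^\kappa$ on $\ell^2(\Z^\dd;\R^\dd)$. Each has finitely many non-zero $\dd\times\dd$ blocks $A^\kappa_{j,l}$, and $\sum_lA^\kappa_{j,l}=0$. The sums in \eqref{system} run over all translates of all $A^\kappa$, with independent Wiener processes. Put
\begin{gather*}
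r_\kappa(k,k')=-i\sum_{j,l}e^{-2\pi i(k\cdot j-k'\cdot l)}A^\kappa_{j,l},\\
Qf(k)=\sum_\kappa\int_{\T^\dd}r_\kappa(k,k')f(k')r_\kappa(k,k')^*dk'.
\end{gather*}
With $R=Q(\mathrm{Id})$ and $\Theta f(k)=f(-k)^\top$, the collision operator is
\begin{equation}\label{Lmulti}
Lf=\tfrac12Q(f+\Theta f)-\tfrac12(Rf+fR).
\end{equation}

\section{Main Results}

\subsection{The 1-dimensional results}
For $0\le\eps\le1$ and $\xi\in\R$, define an operator on functions of $k$ by
\[
G_{\eps,\xi}=-i\Omega_\eps(\xi,\cdot)+L,\qquad
\Omega_\eps(\xi,k)=\xi\int_{-1/2}^{1/2}\omega'(k+\theta\eps\xi)\,d\theta .
\]
So $\Omega_\eps=\eps^{-1}\big(\omega(k+\eps\xi/2)-\omega(k-\eps\xi/2)\big)$ for $\eps>0$, and $\Omega_0=\xi\omega'(k)$. On $L^1(\T)$ and on the bounded Borel functions, $G_{\eps,\xi}$ has norm at most $C(1+|\xi|)$.

\begin{theorem}\label{approx}
Let $M$ be any control, and assume $(\sigma)$ and \ref{H1}. For all $T,\Xi>0$ there is a constant $C$ such that, for $0<\eps\le1$, $0\le t\le T$ and $|\xi|\le\Xi$,
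\[
\big\|w^\eps(t,\xi,\cdot)-e^{tG_{\eps,\xi}}w^\eps(0,\xi,\cdot)\big\|_{L^1(\T)}\le C\eps .
\]
\end{theorem}

The next theorem contains \cite[Theorem 4]{HPTT}.

\begin{theorem}\label{main}
Let $M$ be any control, and assume $(\sigma)$ and \ref{H1}--\ref{H3}. There is a unique family of measures $(\mu(t))_{t\ge0}$, with total variation bounded on bounded time intervals, such that $\mu(0)=\mu_0$ and
\begin{equation}\label{boltz}
\frac d{dt}\langle S,\mu(t)\rangle=\frac1{2\pi}\langle\omega'\partial_xS,\mu(t)\rangle+\langle LS,\mu(t)\rangle
\end{equation}
for all $S\in\mathscr S$ and $t\ge0$. These measures are non-negative, and $\langle S,W^\eps(t)\rangle\to\langle S,\mu(t)\rangle$ as $\eps\to0$, for all $S\in\mathscr S$ and $t\ge0$.
\end{theorem}

In \cite{HPTT}, test functions are taken in the completion of $\mathscr S$ for the norm $\sum_n\sup_x|\int_\T e^{2\pi ikn}S(x,k)\,dk|$. By Cauchy--Schwarz and conservation of energy, the $W^\eps(t)$ are uniformly bounded functionals for this norm. The convergence therefore extends to that space.

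\begin{remark}
The homogeneous result \cite[Theorem 3]{HPTT}, which we do not use, follows from Theorem \ref{approx} at $\xi=0$. Indeed, the energy density $E^\eps(t)=w^\eps(t,0,\cdot)$ equals $e^{tL}E^\eps(0)+O(\eps)$ in $L^1$. The operator $e^{tL}$ is symmetric and preserves $C(\T)$, so weak-$*$ convergence of $E^\eps(0)$ propagates. So does \ref{H2}, because $|Lg|\le C(|g|+\|g\|_{L^1})$ gives $|e^{tL}1_{\{|k|<\rho\}}|\le e^{4Ct}(1_{\{|k|<\rho\}}+\rho)$.
\end{remark}

\subsection{The multi-dimensional result}
\begin{theorem}\label{multithm}
In the setting of Section \ref{multi}, Theorems \ref{approx} and \ref{main} hold under the corresponding hypotheses, with $L$ given by \eqref{Lmulti} and $\nabla\omega$ in place of $\omega'$. The assertion of non-negativity becomes: $\mu(t)$ is positive semidefinite if $\mu_0$ is.
\end{theorem}

\subsection{Achievable kernels}
Formula \eqref{K} also makes the polynomials of \cite[Proposition 8]{HPTT} explicit. Let $U_d$ be the Chebyshev polynomial with $\sin((d+1)\theta)=\sin\theta\,U_d(\cos\theta)$.

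\begin{proposition}\label{target}
In dimension one, the kernels $\hat K$ of the controls of range $N$ are exactly the functions $\sin^2(\pi k)\sin^2(\pi k')\,v(\cos\pi k,\cos\pi k')$, where
\begin{gather*}
v(x,y)=8(1-x^2)q(x,y)^2+8(1-y^2)q(y,x)^2,\\
q(x,y)=\sum_{d=1}^NM(d)U_{d-1}(x)^2U_{2d-1}(y),
\end{gather*}
and $M(1),\dots,M(N)\in\R$ are arbitrary.
\end{proposition}

\section{Well-posedness and conservation of energy}\label{cons}
We read \eqref{system} as an equation for $\phi$ in the real Hilbert space $\ell^2(\Z;\C)$. Since $A$ has finitely many non-zero entries, the drift is a bounded linear operator and $\sum_n\|A_n\alpha\|^2\le C\|\alpha\|^2$. A stochastic equation in a Hilbert space, with Lipschitz drift, Lipschitz Hilbert--Schmidt diffusion coefficient and square-integrable initial state, has a unique solution, which is continuous in mean square \cite[Chapter 7]{DZ}. By It\^o's formula and the antisymmetry of $A_n$,
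\[
d\|\phi\|^2=\eps\sum_n\big(\alpha\cdot A_n^2\alpha+\|A_n\alpha\|^2\big)dt+\sqrt{2\eps}\sum_n\alpha\cdot A_n\alpha\,dY_n=0 .
\]
Thus $\|\phi(t)\|=\|\phi(0)\|$ almost surely. In particular, when It\^o's formula is applied to a bounded quadratic form in $\phi$, the stochastic integral has mean zero, as one sees by conditioning on $\phi(0)$.

\section{Computation of the kernel}

\begin{lemma}\label{kernel}
\begin{enumerate}[label=\textup{(\alph*)}]
\item For $\alpha\in\ell^2(\Z;\C)$ and $k,h\in\T$,
\begin{multline*}
\sum_n\widehat{A_n\alpha}(k+h)\,\widehat{A_n\alpha}(k-h)^*\\
=\int_\T r(k+h,k'+h)\,\hat\alpha(k'+h)\hat\alpha(k'-h)^*\,r(k-h,k'-h)^*\,dk'.
\end{multline*}
\item $\sum_nA_n^2$ is the Fourier multiplier $-R$.
\item There is a bounded operator $B$ on $L^1(\T)$ such that $Lf=B(\omega f)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{A} and $\hat M=-im$,
\begin{equation}\label{symbol}
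\sum_{j,l}e^{-2\pi i(kj-k'l)}A_{j,l}=\hat M(k+k')-\hat M(k)-\hat M(k')=ir(k,k').
\end{equation}
Hence
\[
\widehat{A_n\alpha}(k\pm h)=ie^{-2\pi ink}\int_\T e^{2\pi ink'}r(k\pm h,k'\pm h)\,\hat\alpha(k'\pm h)\,dk',
\]
and (a) is Parseval's identity. Taking $h=0$ and integrating in $k$ gives $\sum_n\|A_n\alpha\|^2=\int R|\hat\alpha|^2$. This is (b), by antisymmetry and polarization.

Finally, $r$ is smooth and vanishes when $k=0$ or $k'=0$. Since $\omega(k)\ge c|k|$, we get $\hat K(k,k')\le C\min(\omega(k),\omega(k'))$. So $Bf=L(f/\omega)$ is bounded on $L^1$.
\end{proof}

\begin{remark}\label{compare}
This remark only matches our notation with that of \cite{HPTT}. Squaring \eqref{symbol} shows that the coefficient of $e^{-2\pi i(dk+d'k')}$ in $\hat K$ is
\begin{align*}
K(d,d')={}&\tfrac12\Big(M(d')M(d-d')+M(d)M(d'-d)-\big(M(d)+M(d')\big)M(d+d')\Big)\\
&-\tfrac14(M\star M)(d)\big(\delta_{d-d'}+\delta_{d+d'}+2\delta_{d'}\big)-\tfrac12(M\star M)(d')\,\delta_d .
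\end{align*}
Thus $K(0,0)=3\sum_{d\ge1}M(d)^2$ and, for $d\ne0$,
\begin{align*}
K(d,0)=K(0,d)&=-M(d)^2-\tfrac12(M\star M)(d),\\
K(d,\pm d)&=-M(d)M(2d)-\tfrac14(M\star M)(d).
\end{align*}
In all other cases only the first line of the formula contributes. These are the coefficients $K_{M_N}$ computed in \cite[Section 5.1]{HPTT}. (In \cite[Definition 2]{HPTT}, the two entries with $|d+d'|\le N<\max(|d|,|d'|)$ are printed without the minus sign found in that computation.) So $\hat K=\hat K_{M_N}$ and $L=O^{M_N}_{col}$. Also, Lemma \ref{kernel}(b) gives $(\sum_lA_l^2\alpha)_n=-2\sum_dK(d,0)\alpha_{n+d}$, so \eqref{system} is the system of \cite{HPTT}.
\end{remark}

\section{Proofs of the main results}

\subsection{Proof of Theorem \ref{approx}}
Let $\psi_+(k)=\hat\phi(k,t/\eps)$ and $\psi_-(k)=\overline{\psi_+(-k)}$, so that $\hat\alpha=(\psi_+-\psi_-)/(i\sqrt2)$. By \eqref{system} and Lemma \ref{kernel}(b), after rescaling the Wiener processes,
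\[
d\psi_s=-\frac{is\omega}\eps\psi_s\,dt-\frac R2(\psi_s-\psi_{-s})\,dt+is\sum_n\widehat{A_n\alpha}\,dY_n,\qquad s=\pm .
\]
Fix $\xi$, put $h=\eps\xi/2$, and define
\[
w_{ss'}(k)=\frac\eps2\E\big[\psi_s(k+h)\psi_{s'}(k-h)^*\big],\qquad w=w_{++},\qquad y=w_{+-}+w_{-+}.
\]
Then $w=w^\eps(t,\xi,\cdot)$, $w_{--}(k)=w(-k)$, and $y$ is even. Below, $O(\cdot)$ refers to the norm of $L^1(\T)$ and is uniform in $t\le T$ and $|\xi|\le\Xi$. By Cauchy--Schwarz, \ref{H1} and Section \ref{cons}, each $w_{ss'}$ is continuous in $t$ with values in $L^1$, and its norm is bounded independently of $t,\xi,\eps$.

Let a superscript $\pm$ mean that all arguments are shifted by $\pm h$. It\^o's formula and Lemma \ref{kernel}(a) give
\begin{equation}\label{ito}
\begin{split}
\dot w_{ss'}={}&-\frac i\eps(s\omega^+-s'\omega^-)w_{ss'}-\frac12R^+(w_{ss'}-w_{-s,s'})-\frac12(w_{ss'}-w_{s,-s'})R^-\\
&+\frac{ss'}2\int_\T r^+(k,k')\,(w+w_{--}-y)(k')\,r^-(k,k')^*\,dk'.
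\end{split}
\end{equation}
This is obtained after integration against a bounded function of $k$. It then holds in $L^1$, because the right side is continuous in $t$ with values in $L^1$.

The functions $\omega$, $R$ and $r$ are Lipschitz, so removing a shift changes them by at most $C\eps$. For $s=s'=+$, remove the shifts in $R$ and $r$ only, and use \eqref{L}. For $s=-s'$, multiply \eqref{ito} by $\eps$ and remove the shifts in $\omega$. This gives
\begin{equation}\label{slowfast}
\dot w=G_{\eps,\xi}w-\tfrac12Ly+O(\eps),\qquad
\eps\dot w_{\pm\mp}=\mp2i\omega\,w_{\pm\mp}+O(\eps).
\end{equation}
With $B$ from Lemma \ref{kernel}(c), set
\[
u=w+\frac{i\eps}4B(w_{+-}-w_{-+})=w+O(\eps).
\]
By \eqref{slowfast}, the added term has derivative $\frac12B(\omega y)+O(\eps)=\frac12Ly+O(\eps)$. Hence $\dot u=G_{\eps,\xi}u+O(\eps)$. The operators $G_{\eps,\xi}$ are uniformly bounded, so Duhamel's formula gives $u(t)=e^{tG_{\eps,\xi}}u(0)+O(\eps)$. The same then holds for $w$. \qed

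\subsection{Proof of Theorem \ref{main}}
For $F(\xi,k)$ with $\|F\|_*=\int_\R\sup_k|F(\xi,k)|\,d\xi<\infty$ and a finite measure $\mu$, write
\begin{gather*}
W^\eps(t)[F]=\int_\R\int_\T F(\xi,k)\,w^\eps(t,\xi,k)\,dk\,d\xi,\\
\mu[F]=\int_\R\int_{\R\times\T}e^{-2\pi i\xi x}F(\xi,k)\,\mu(dx,dk)\,d\xi .
\end{gather*}
For $F=\hat S^*$ these are $\langle S,W^\eps(t)\rangle$ and $\langle S,\mu\rangle$. Both are bounded by $C\|F\|_*$, the first uniformly in $t$ and $\eps$. Applying this bound and \ref{H3} to $S=e^{-\eta x^2}$, for which $\|\hat S\|_*=1$, and letting $\eta\to0$, we see that $\mu_0$ is finite.

\subsubsection*{Step 1: the Boltzmann equation}
Let $k_t$ be the jump process with the bounded generator $L$, and let $x_t=x_0+\frac1{2\pi}\int_0^t\omega'(k_\tau)\,d\tau$. Give $(x_0,k_0)$ the distribution $\mu_0$. By Dynkin's formula, the distribution of $(x_t,k_t)$ is a non-negative solution of the time-integrated form of \eqref{boltz}.

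Now let $\mu(t)$ be any solution of the integrated equation, with locally bounded total variation. Fix $\xi$ and put $\ell_t(g)=\int e^{-2\pi i\xi x}g(k)\,d\mu(t)$. Taking $S^*=e^{-2\pi i\xi x-\eta x^2}g(k)$ and letting $\eta\to0$ gives
\[
\ell_t(g)=\ell_0(g)+\int_0^t\ell_\tau(G_{0,\xi}\,g)\,d\tau
\]
for smooth $g$. This identity is stable under bounded pointwise limits, so it holds for all bounded Borel $g$. Iterating it gives $\ell_t(g)=\ell_0(e^{tG_{0,\xi}}g)$. Therefore
\begin{equation}\label{dual}
\mu(t)[F]=\mu_0[e^{tG_{0,\xi}}F],\qquad F\in C_c^\infty(\R\times\T),
\end{equation}
which proves uniqueness. Since $\ell_t(g)$ is continuous in $t$, so is $\mu(t)[F]$ whenever $\|F\|_*<\infty$, by dominated convergence. The right side of \eqref{boltz} is $\mu(t)[G_{0,\xi}\hat S^*]$, so \eqref{boltz} holds at every $t$.

\subsubsection*{Step 2: reduction to time zero}
Fix $t$. By density, it suffices to prove $W^\eps(t)[F]\to\mu(t)[F]$ for smooth $F$ vanishing for $|\xi|\ge\Xi$. Put $F_\eps(\xi,\cdot)=e^{tG_{\eps,\xi}}F(\xi,\cdot)$ for $0\le\eps\le1$. The kernel $\hat K$ is symmetric, so $G_{\eps,\xi}$ is symmetric for the bilinear form $\int fg\,dk$. Theorem \ref{approx} therefore gives
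\[
W^\eps(t)[F]=W^\eps(0)[F_\eps]+O(\eps).
\]
In view of \eqref{dual}, it remains to show that
\begin{equation}\label{goal}
W^\eps(0)[F_\eps]\longrightarrow\mu_0[F_0].
\end{equation}

Let $\mathcal X$ be the space of bounded Borel functions of $(\eps,\xi,k)\in[0,1]\times\R\times\T$ that vanish for $|\xi|\ge\Xi$ and are continuous on $[0,1]\times\R\times\T_*$. It is complete for the supremum norm. Multiplication by $\Omega_\eps(\xi,k)$ is a bounded operator on $\mathcal X$, and so is $L$, by dominated convergence. Summing the exponential series shows that $(\eps,\xi,k)\mapsto F_\eps(\xi,k)$ lies in $\mathcal X$. In particular the $F_\eps$ are uniformly bounded, and $F_\eps\to F_0$ uniformly for $\xi\in\R$ and $k$ in compact subsets of $\T_*$.

\subsubsection*{Step 3: the limit at time zero}
By \ref{H3} and density, $W^\eps(0)[H]\to\mu_0[H]$ for every $H\in C_c(\R\times\T)$. With pinning, $\T_*=\T$ and \eqref{goal} follows.

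Without pinning, let $\chi_\rho:\T\to[0,1]$ be continuous, equal to $0$ for $|k|\le\rho$ and to $1$ for $|k|\ge2\rho$. As before, $W^\eps(0)[\chi_\rho F_\eps]\to\mu_0[\chi_\rho F_0]$. If $\eps\Xi\le\rho$, Cauchy--Schwarz in \eqref{w} gives
\[
\big|W^\eps(0)[(1-\chi_\rho)F_\eps]\big|\le C\,\frac\eps2\int_{|k|<3\rho}\E|\hat\phi(k,0)|^2dk,
\]
with $C$ independent of $\eps$ and $\rho$. Let $\eps\to0$ and then $\rho\to0$. By \ref{H2},
\[
\lim_{\eps\to0}W^\eps(0)[F_\eps]=\mu_0[1_{\{k\ne0\}}F_0].
\]
When $t=0$ we have $F_\eps=F$, and the left side is $\mu_0[F]$. As $F$ is arbitrary, $\mu_0$ does not charge $\{k=0\}$. So the indicator can be dropped for every $t$, which proves \eqref{goal}. \qed

\medskip
The jumps of $k_t$ have a density, so without pinning no $\mu(t)$ charges $\{k=0\}$. The value assigned to $\omega'(0)$ therefore does not affect the validity of \eqref{boltz}.

\subsection{Proof of Theorem \ref{multithm}}
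The operators $A^\kappa$ are antisymmetric and real, and their rows sum to zero. Hence
\begin{gather*}
r_\kappa(k,k')^*=r_\kappa(k',k),\qquad\overline{r_\kappa(k,k')}=-r_\kappa(-k,-k'),\\
r_\kappa(k,0)=r_\kappa(0,k')=0 .
\end{gather*}
By the first identity $Q$ is symmetric for the form $\int\tr(fg)\,dk$, and by the second it commutes with $\Theta$. So $L$ is symmetric for this form. Also $(Lf)^*=L(f^*)$.

The factors in Lemma \ref{kernel}(a) and in \eqref{ito} are written in the order that is correct for matrices. These two identities and Lemma \ref{kernel}(b) hold with the same proofs, with a sum over $\kappa$. Since $w_{--}=\Theta w$, the first equation of \eqref{slowfast} becomes
\begin{gather*}
\dot w=G_{\eps,\xi}w-L_1w_{+-}-L_2w_{-+}+O(\eps),\\
L_1f=\tfrac12(Qf-fR),\qquad L_2f=\tfrac12(Qf-Rf),
\end{gather*}
and the second is unchanged. The vanishing of $r_\kappa$ gives $L_jf=B_j(\omega f)$ with $B_j$ bounded on $L^1$, as in Lemma \ref{kernel}(c). Then
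\[
u=w+\frac{i\eps}2(B_1w_{+-}-B_2w_{-+})
\]
satisfies $\dot u=G_{\eps,\xi}u+O(\eps)$, and the estimate of Theorem \ref{approx} follows.

In the proof of Theorem \ref{main}, only the construction by a jump process used scalar values. Instead, let $T_t\mu$ be the image of $e^{-tR/2}\mu\,e^{-tR/2}$ under $(x,k)\mapsto(x+t\nabla\omega(k)/2\pi,k)$, and solve
\[
\mu(t)=T_t\mu_0+\frac12\int_0^tT_{t-\tau}\,Q(1+\Theta)\mu(\tau)\,d\tau
\]
by iteration. The operators $T_t$, $Q$ and $\Theta$ are bounded on finite matrix-valued measures and preserve positive semidefiniteness. The iteration therefore converges in total variation to a solution of the integrated form of \eqref{boltz}, which is positive semidefinite if $\mu_0$ is. The rest of the proof is unchanged, with traces in the pairings. \qed

\subsection{Proof of Proposition \ref{target}}
Let
\[
p(k,k')=\sum_{d=1}^NM(d)\sin^2(\pi dk)\sin(2\pi dk')=\sin^2(\pi k)\sin(\pi k')\,q(\cos\pi k,\cos\pi k').
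\]
The addition formula for the sine turns \eqref{r} into $r(k,\pm k')=4\big(p(k',k)\pm p(k,k')\big)$. Hence $\hat K(k,k')=8p(k,k')^2+8p(k',k)^2$, which is the stated formula. \qed

\appendix
\section{The simple index and dual indices cases}\label{app}
We specialize Theorem \ref{multithm} to the generators $O^H+\eps O^M_s$ and $O^H+\eps O^M_d$ of \cite[Sections 2.3 and 4]{HPTT}, using the lattice paths $\gamma$ defined there.

In the simple index case there is a single operator $A$. On the component $a$ it acts by \eqref{A}, with the weight $M_a(D)=\sum_{\gamma\ni D}[M_\gamma(\|D\|_{1})]_a$, which is odd by assumption (M1$'$) of \cite{HPTT}. Thus $r=\diag(r_a)$, where $r_a$ is given by \eqref{r} for $M_a$. With $\hat K_{ab}=\frac12r_ar_b$, formula \eqref{Lmulti} reads
\begin{align*}
(LS)_{ab}(k)={}&\int\big(\hat K_{ab}(k,k')S_{ab}(k')+\hat K_{ab}(-k,k')S_{ba}(k')\big)dk'\\
&-S_{ab}(k)\int(\hat K_{aa}+\hat K_{bb})(k,k')\,dk'.
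\end{align*}
The operator in \cite[Theorem 6]{HPTT} has this form with $S_{ab}$ in place of $S_{ba}$. This makes no difference when $S=S^\top$.

In the dual indices case there is one operator for each $\gamma$ and each pair $a\ne b$. Its blocks are
\[
A_{j,l}=g_jg_l\,(e_ae_b^\top-e_be_a^\top),\qquad g_j=\sum_{d=1}^NM^{a,b}_\gamma(d)(\delta_{j-\gamma_d}-\delta_j).
\]
It is antisymmetric and $\sum_jg_j=0$, so Theorem \ref{multithm} applies. With $\hat K^{a,b}(k,k')=\frac12\sum_\gamma|\hat g(k)|^2|\hat g(k')|^2$, the diagonal entries of \eqref{Lmulti} are
\[
(LS)_{aa}(k)=2\sum_{b\ne a}\int(\hat K^{a,b}+\hat K^{b,a})(k,k')\big(S_{bb}(k')-S_{aa}(k)\big)dk'.
\]
The normalization differs from that in \cite[Theorem 7]{HPTT}. In both cases, what we prove is convergence with the operator \eqref{Lmulti}, and we do not claim the formulas printed in \cite{HPTT} where they differ from it.

\begin{thebibliography}{9}

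\bibitem{BOS}
G.~Basile, S.~Olla, and H.~Spohn.
\newblock Energy transport in stochastically perturbed lattice dynamics.
\newblock {\em Arch. Ration. Mech. Anal.}, 195:171--203, 2010.

\bibitem{DZ}
G.~Da~Prato and J.~Zabczyk.
\newblock {\em Stochastic Equations in Infinite Dimensions}.
\newblock Cambridge University Press, 1992.

\bibitem{HPTT}
A.~Hannani, M.~N. Phung, M.-B. Tran, and E.~Tr\'elat.
\newblock Internal control of the transition kernel for stochastic lattice dynamics.
\newblock arXiv:2407.03710, 2024.

\bibitem{JKO}
M.~Jara, T.~Komorowski, and S.~Olla.
\newblock Superdiffusion of energy in a chain of harmonic oscillators with noise.
\newblock {\em Comm. Math. Phys.}, 339:407--453, 2015.

\bibitem{KO}
T.~Komorowski and S.~Olla.
\newblock Kinetic limit for a chain of harmonic oscillators with a point Langevin thermostat.
\newblock {\em J. Funct. Anal.}, 279:108764, 2020.

\bibitem{KOR}
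T.~Komorowski, S.~Olla, and L.~Ryzhik.
\newblock Asymptotics of the solutions of the stochastic lattice wave equation.
\newblock {\em Arch. Ration. Mech. Anal.}, 209:455--494, 2013.

\bibitem{Kurtz}
T.~G. Kurtz.
\newblock A limit theorem for perturbed operator semigroups with applications to random evolutions.
\newblock {\em J. Funct. Anal.}, 12:55--67, 1973.

\bibitem{SSS}
K.~Saito, M.~Sasada, and H.~Suda.
\newblock 5/6-superdiffusion of energy for coupled charged harmonic oscillators in a magnetic field.
\newblock {\em Comm. Math. Phys.}, 372:151--182, 2019.

\end{thebibliography}

\end{document}
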